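# The Price of Certainty in Distributed Ensemble Clustering: Zero-Error Communication Bounds for Every Topology

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed ensemble clustering, each of $m$ networked nodes partitions the same $N$ objects into $k$ clusters, and a sink must find a clustering close to all of them. Ding, Su and Xu gave a randomized constant-factor approximation that uses $O(kNm\log m)$ bits for large $N$. We study how far this cost can be reduced when the approximation ratio $\alpha$ must hold with certainty. For $\alpha\le m/800$, we prove a lower bound for every network, which depends on how the balls around the sink grow and is always $\Omega(mN/\alpha^2)$. On a chain we prove $\Omega(mN\log(km))$ for every fixed $\alpha$, so the factor $\log m$ cannot be removed. We also give a deterministic protocol, with unbounded local computation, for $\alpha$ between a large absolute constant and $\sqrt N/\log N$. Where both bounds apply, they agree on every network up to a constant factor in $\alpha$ and a factor $O(\log m)$ in cost. In this range the complexity is $\Theta(N\log k+mN/\alpha^2)$ on a star and, for fixed $\alpha$, $\Theta(mN\log(km))$ on a chain.

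**CCS Concepts:** • Theory of computation → Communication complexity; • Networks → Network algorithms

**Keywords:** Ensemble Clustering; Sensor Networks; Lower Bounds; Zero-Error Protocols

## 1. INTRODUCTION

Sensors that observe the same objects rarely group them in the same way. *Ensemble clustering* reconciles their answers by finding a clustering whose total difference from them is small. Ding, Su and Xu [10] introduced the distributed version, in which each input stays at its node and every bit sent over a link is charged. Their algorithm starts from randomly sampled inputs and improves the solution in a random subspace. With probability about $1-\eta$ it has a ratio of about 6, and for large $N$ it sends $O(kNm\log m)$ bits on any tree.

If a constant failure probability is acceptable, this cost is easy to reduce. By Markov's inequality, forwarding one random input gives ratio $1+1/\eta$ with probability $1-\eta$. This takes $O(N\log k)$ bits on a star and $O(mN\log k)$ bits on a chain. However, the sink does not learn whether the guarantee held. The guarantee is also lost if the inputs can depend on a seed distributed in advance.

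In this paper we consider the case $\eta=0$. A protocol may use randomness and any number of rounds, and we count its expected communication, but its output must always be an $\alpha$-approximation.

**Related work.** Ding and Liu [9] constructed randomized coresets for the geometric formulation of [10]. Distributed $k$-means and $k$-median on general topologies are studied in [3, 8]. We know of no earlier communication lower bound for ensemble clustering. Three lines of work are close to ours.

- Deterministic equality testing on graphs [13, 2] uses the cut argument from which Section 3 starts. It requires exact agreement, so no approximation ratio is involved.
- Chang [6] proved a trade-off between the ratio and the number of distance queries for deterministic metric 1-median. It does not apply to nodes that send arbitrary functions of their inputs.
- Following Ajtai et al. [1], Wang [16] studied deterministic one-pass algorithms that estimate *each* coordinate of the sum of $m\ge3N$ vectors in $\{0,1\}^N$ within $m/3$, and showed that they need $\Omega(N\log m)$ bits. Multi-pass bounds are known for the much finer accuracy of the coin problem, with $N$ polynomially smaller than $m$ [5]. These results do not give our chain bound. An approximate consensus need not estimate any sum, and in sensing applications $N$ is far larger than $m$.

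**Our contributions.** Let $B_r$ be the set of nodes within $r$ hops of the sink, and define

$$\Phi(\alpha)=\min_{r:\ |B_r|\ge m/\alpha}\Big(rN\log k+\frac{m^2N}{\alpha^2|B_r|}\Big).\tag{1}$$

**(1).** On every network, for $1\le\alpha\le m/800$, zero-error protocols need $\Phi(400\alpha)/24$ bits. This holds even on inputs where all nodes agree (Section 3).

**(2).** On a chain they need $\Omega(mN\log m)$ bits for every fixed $\alpha$, already for $k=2$ and however large $N$ is (Section 4). Thus, for constant $k$, no zero-error protocol improves on the bound of [10] by more than a constant factor in the worst case.

**(3).** There is an absolute constant $C$ such that, for $C\le\alpha\le\sqrt N/\log N$, a deterministic protocol uses $O(\Phi(\alpha/C)\log m)$ bits (Section 5). On a star the logarithm disappears. There the cost per node falls quadratically in $\alpha$, whereas ignoring nodes saves only a linear factor, and it has no factor $\log k$ once $m\ge\alpha^2\log k$.

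The constant $C$ is very large and the protocol uses exhaustive search. Its purpose is to show how close the lower bounds are to the truth.

## 2. PRELIMINARIES

Throughout, $N\ge200$ and $2\le k\le N$. Logarithms, entropies and divergences are in base 2. We write $\mathrm{Ham}$ for Hamming distance.

**Definition 1 (Clustering Difference [10]).** *A clustering is a partition of $[N]$ into $k$ possibly empty clusters, identified with the $k$-tuple of their indicator vectors. For $k$-tuples $T,T'$ in $\mathbb R^N$, let $\Delta(T,T')=\min_\sigma\sum_l\|t_l-t'_{\sigma(l)}\|^2$, where $\sigma$ ranges over permutations of $[k]$.*

For clusterings $x,y$, the number $d(x,y)=\Delta(x,y)/2$ is the least number of objects that must be moved to turn $x$ into $y$. It is a metric bounded by $N$. For arbitrary $k$-tuples,

$$\Delta(T,T'')\le2\Delta(T,T')+2\Delta(T',T'').\tag{2}$$

**Definition 2 (Approximate Ensemble Clustering).** *Given a profile of $m$ clusterings $(x_v)$, let $\mathrm{cost}(T)=\sum_v\Delta(T,x_v)$, and let $\mathrm{OPT}$ be the least cost of a clustering. A $k$-tuple $T$ is an $\alpha$-approximation if $\mathrm{cost}(T)\le\alpha\,\mathrm{OPT}$.*

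**Remark 1.** Averaging (2) over pairs of inputs shows that $\mathrm{OPT}$ is at most 4 times the least cost of any $k$-tuple. Our lower bounds allow any $k$-tuple as output, while our algorithm returns a clustering of cost at most $\alpha\,\mathrm{OPT}/4$. Hence all results hold for both the hard and the fractional problem of [10].

### 2.1 The Communication Model and Basic Tools

The network $\mathbb G$ is a connected graph on $m$ nodes. Each node holds one input, and one node is the sink.

**Definition 3 (Zero-Error Complexity).** *A deterministic protocol runs in rounds. Whether a link carries a bit in a given round, and in which direction, is determined by the round number and the earlier bits on that link. The value of the bit depends on the sender's input and everything it has received. The sink computes the output from its input and received bits. A zero-error protocol is a distribution over deterministic protocols that always output an $\alpha$-approximation. Its cost is the maximum, over profiles, of the expected total number of bits. The infimum of this cost is $\mathrm{CC}_\alpha(\mathbb G)$.*

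This convention rules out signalling by silence, and it covers all fixed transmission schedules. The possible transcripts $\tau_e$ of a link $e$ form a prefix-free set, so $H(\tau_e)\le\mathbb E|\tau_e|$. By averaging, a lower bound follows once we fix a distribution on profiles and bound the expected cost of always-correct deterministic protocols.

**Lemma 1 (Splicing).** *Fix a string $\sigma_e$ for each link. Suppose that for each node $v$ there is a profile that gives $v$ the input $x_v$ and produces $\sigma_e$ on every link at $v$. Then the profile $(x_v)$ produces $\sigma_e$ on every link.*

*Proof.* Use induction on the rounds. As long as all links follow the strings $\sigma_e$, each node has the same view as in its own profile, so it sends the prescribed bits. □

We use the following published results. The first two are usually stated in nats and remain true in bits.

**Lemma 2.**

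*(a) (Marton [14]) If $U$ is uniform on $[\kappa]^N$, any distribution $\nu$ on $[\kappa]^N$ has a coupling with $U$ of expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(\nu\|U)/2}$.*

*(b) (Talagrand [15]) If $\Gamma$ is the standard Gaussian distribution on $\mathbb R^n$, any distribution $\nu$ on $\mathbb R^n$ has a coupling with $\Gamma$ of expected squared distance at most $2\,\mathrm{KL}(\nu\|\Gamma)$. In particular, the mean of $\nu$ has squared norm at most $2\,\mathrm{KL}(\nu\|\Gamma)$.*

*(c) (Dubhashi and Ranjan [11]) If balls are thrown independently into bins, giving loads $D_l$, and $f$ is nonnegative and nonincreasing, then $\mathbb E\prod_lf(D_l)\le\prod_l\mathbb Ef(D_l)$.*

**Main challenges.** For large $\alpha$, every clustering is a correct output unless the inputs are nearly unanimous. A lower bound must therefore move almost all inputs close to one new clustering without changing what the sink sees. An upper bound faces a different difficulty. Clusters have no common labels, so we need a sketch that ignores labels and remains stable under every small change of the input.

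## 3. A LOWER BOUND FOR EVERY TOPOLOGY

Let $\kappa=\min\{k,\lfloor N/10\rfloor\}$ and $\Lambda=N\log\kappa$. Then $\Lambda\ge\frac12N\log k$. We view strings in $[\kappa]^N$ as clusterings and give every node the same uniformly random string $Y$.

Fix an always-correct deterministic protocol. Let $\tau_e(y)$ be the transcript of $e$ when all nodes hold $y$, and put $\ell_e=\mathbb E|\tau_e(Y)|$ and $\ell=\sum_e\ell_e$. Let $\tau_v(y)$ be the tuple of transcripts on the links at $v$, and let $\ell_v$ be the sum of $\ell_e$ over these links.

Let $E_r$ be the set of links leaving $B_r$. Choose the least $r$ with $\sum_{e\in E_r}\ell_e\le\Lambda/4$. Since the sets $E_0,E_1,\dots$ are disjoint,

$$\ell\ge r\Lambda/4\ge rN(\log k)/8.\tag{3}$$

Draw a *decoy* $Y'$ uniformly from the strings that produce the same transcripts as $Y$ on $E_r$. Then $Y'$ is also uniform on $[\kappa]^N$.

**Key observation:** The nodes outside $B_r$ can switch to the decoy unnoticed. A node inside $B_r$ that communicates little can move most of the way there.

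**Lemma 3.** $\mathbb E\,d(Y,Y')\ge N/200$.

*Proof.* The transcripts on $E_r$ have entropy at most $\Lambda/4$, so $H(Y'\mid Y)\ge3\Lambda/4$. A string within distance $N/100$ of $Y$ is obtained by permuting the labels and changing at most $N/100$ entries. There are at most $\kappa!\,2^{0.081N}\kappa^{N/100}\le\kappa^{N/5}$ such strings. With $\rho=\Pr[d(Y,Y')\le N/100]$, we get

$$3\Lambda/4\le1+\rho\Lambda/5+(1-\rho)\Lambda.$$

Hence $\rho\le1/2$. □

**Lemma 4.** *Let $X_v$ be a string closest to $Y'$ among those with $\tau_v(X_v)=\tau_v(Y)$. Then $\mathbb E\,d(X_v,Y')\le\sqrt{2N\ell_v}$.*

*Proof.* Let $\nu$ and $\nu'$ be the laws of $Y$ and $Y'$ given $\tau_v(Y)$. Their expected divergences from the uniform distribution are $I(Y;\tau_v(Y))$ and $I(Y';\tau_v(Y))$. Both are at most $H(\tau_v(Y))\le\ell_v$.

Couple each law with the uniform distribution by Lemma 2(a), and compose the two couplings. By Jensen's inequality, the resulting coupling of $\nu$ and $\nu'$ has average distance at most $2\sqrt{N\ell_v/2}$. Every string in the support of $\nu$ is a candidate for $X_v$. □

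**Theorem 1.** *For every connected network and $1\le\alpha\le m/800$,*

$$\mathrm{CC}_\alpha(\mathbb G)\ge\Phi(400\alpha)/24=\Omega(mN/\alpha^2).$$

*Proof.* Give $Y$ to the sink, $X_v$ to every other $v\in B_r$, and $Y'$ to all remaining nodes. Apply Lemma 1 with $\sigma_e=\tau_e(Y)$ on links touching $B_r$ and $\sigma_e=\tau_e(Y')$ elsewhere. The sink has the same view as on the unanimous profile $Y$. There $\mathrm{OPT}=0$, so it outputs $Y$.

Let $S$ be the total distance $d$ from the new inputs to $Y'$. Correctness and the triangle inequality give $m\,d(Y,Y')\le(\alpha+1)S$. By Lemma 3,

$$\mathbb ES\ge mN/(400\alpha).$$

Since $S\le N|B_r|$, the radius $r$ is admissible in the definition of $\Phi(400\alpha)$. The sink contributes at most $N\le mN/(800\alpha)$ to $S$. Lemma 4, the Cauchy–Schwarz inequality and $\sum_v\ell_v=2\ell$ now give

$$\frac{mN}{800\alpha}\le\sum_{v\in B_r}\sqrt{2N\ell_v}\le\sqrt{4N|B_r|\,\ell}.$$

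Thus $16\ell\ge m^2N/((400\alpha)^2|B_r|)$. Together with (3), this yields $24\ell\ge\Phi(400\alpha)$. □

## 4. THE FACTOR $\log m$ ON A CHAIN

Unanimity can be checked with $O(N\log k)$ bits per link, so a stronger bound needs inputs that disagree. We spread the disagreement over $\Theta(\log m)$ scales of the chain. A cheap protocol learns little about most scales, which lets us remove the disagreement one scale at a time.

### 4.1 The Hard Distribution

Number the nodes $1,\dots,m$ along the chain. The sink may be anywhere. Put $b=\lceil(500\alpha)^3\rceil$, assume $m\ge b^4$, and let $h=\lfloor\log_bm\rfloor-2$. Let $m'$ be the largest multiple of $b^{h+1}$ not exceeding $m$, so that $m-m'\le m/b$.

For $1\le i\le h$, split $[m']$ into $b^i$ equal *intervals of level $i$*. Each interval $I$ consists of $b$ equal parts. Its *core* is obtained by deleting the first and last parts.

A *configuration* assigns a vector $Z_I\in\mathbb R^N$ to every interval. Node $j$ holds the two-cluster partition given by the signs of the coordinates of

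$$V_j=\sum_{I:\ j\in\mathrm{core}(I)}Z_I,$$

with zero counted as positive. Under the hard distribution $\mu$, the $Z_I$ are independent standard Gaussian vectors. Fix an always-correct deterministic protocol, and let $\bar H=\frac1{m'}\sum_eH(\tau_e)$ under $\mu$.

**Marks and blocks.** For each interval $I$, independently choose uniform *marks* $p_I$ in its first part and $q_I$ in its last part. The marks are used only in the analysis. The *piece* $Q_I$ consists of the nodes strictly between them, so it contains the core. Let $\tau_I=(\tau_I^-,\tau_I^+)$ be the transcripts of the links $(p_I,p_I+1)$ and $(q_I-1,q_I)$.

The *block* of $I$ consists of the vectors $Z_J$ with $\mathrm{core}(J)\subseteq Q_I$. If $I$ has level $i$, these vectors all have level at least $i$. Let $Z_{I,s}$ collect those of level $i+s$, so $Z_{I,0}=Z_I$. Let $F_{I,s}$ be the whole configuration except $Z_{I,s},Z_{I,s+1},\dots$. In particular, $F_{I,0}$ determines all inputs outside $Q_I$.

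For fixed marks, define

$$\iota_{I,s}=H(\tau_I\mid F_{I,s})-H(\tau_I\mid F_{I,s+1}).$$

This is the mutual information between $\tau_I$ and $Z_{I,s}$ given $F_{I,s}$. Let $\bar\iota_{i,s}$ be its average over the marks and the intervals of level $i$.

**Lemma 5.** *For every $s\ge0$, $\ \sum_{i=1}^h\bar\iota_{i,s}\le2b\bar H$.*

*Proof.* By the chain rule, $\iota_{I,s}=\iota^-_{I,s}+\iota^+_{I,s}$, where

$$\iota^-_{I,s}=H(\tau^-_I\mid F_{I,s})-H(\tau^-_I\mid F_{I,s+1}),$$
$$\iota^+_{I,s}=H(\tau^+_I\mid F_{I,s},\tau_I^-)-H(\tau^+_I\mid F_{I,s+1},\tau_I^-).$$

Fix a node $q$, and let $I_1\supset I_2\supset\cdots$ be the intervals whose last part contains $q$. Give all of them the right mark $q$, and choose their left marks arbitrarily. Their pieces are nested and their levels increase, so $F_{I_{n+1},s}$ includes $F_{I_n,s+1}$.

Moreover, $F_{I_{n+1},s}$ determines the inputs to the left of $Q_{I_{n+1}}$. These inputs and $\tau^-_{I_{n+1}}$ determine $\tau^-_{I_n}$. The conditioning therefore only grows with $n$, and telescoping gives

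$$\sum_n\iota^+_{I_n,s}\le H(\tau_{(q-1,q)}).$$

In the average at any level, each possible pair $(I,q_I)$ has weight $b/m'$. Summing over $q$ bounds the total contribution of $\iota^+$ by $b\bar H$. The same telescoping with a fixed left mark bounds the contribution of $\iota^-$. □

### 4.2 Resampling without Changing the Output

Call an interval *active* if it contains neither the sink nor a mark of an interval of smaller level. At level $i$, at most $1+2(b+\dots+b^{i-1})\le3b^{i-1}$ intervals are inactive. Hence the cores of the active intervals of each level cover at least a $1-5/b$ fraction of $[m']$.

Draw a configuration from $\mu$, and draw independent standard Gaussian vectors $W_1,\dots,W_h\in\mathbb R^N$. For $i=1,\dots,h$, apply the following operation to every active interval $I$ of level $i$. **All intervals of level $i$ use the same $W_i$.**

> **Resample($I$)**
>
> 1. Let $\nu$ be the law of $Z_I$ under $\mu$, given the current values of $F_{I,0}$ and $\tau_I$. Couple $\nu$ with a standard Gaussian by Lemma 2(b). Redraw $Z_I$ from this coupling, conditioned on the Gaussian being $W_i$.
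> 2. Redraw the rest of the block from $\mu$, given $F_{I,0}$, the new $Z_I$, and the value of $\tau_I$ from Step 1.

If the conditional law is undefined, which will happen with probability zero, the operation does nothing. It has three properties.

**(P1)** It preserves $\tau_I$ and the inputs outside $Q_I$. By Lemma 1, it preserves the transcript of every link with an endpoint outside $Q_I$. Hence it preserves the output.

**(P2)** Apart from $W_i$ and private randomness, it reads only $\tau_I$ and the vectors whose cores meet $Q_I$. Indeed, by Lemma 1, new inputs on $Q_I$ reproduce $\tau_I$ exactly when they occur in some profile that produces $\tau_I$. This condition does not involve the other inputs.

**(P3)** If the configuration has law $\mu$ and is independent of $W_i$, then it has law $\mu$ afterwards.

The final configuration is far from $\mu$, because $W_i$ is reused. We now show that a single node cannot notice this.

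**Lemma 6.** *Fix the marks and a node $j$. The joint law of the final $V_j$ and $W_1,\dots,W_h$ is unchanged if we perform only the operations with $j\in Q_I$. In this reduced process, the configuration has law $\mu$ after every operation.*

*Proof.* Fix the randomness of all operations. By (P1) and (P2), operations with disjoint pieces commute.

An active interval contains no mark of smaller level, so it lies inside or is disjoint from each earlier piece. A piece that misses $j$ is therefore disjoint from every later piece that contains $j$. Thus we may move the operations with $j\in Q_I$ to the front. The remaining operations do not change $V_j$.

The reduced process uses each $W_i$ at most once, so (P3) applies at every step. □

### 4.3 The Inputs Become Nearly Unanimous

Let $W=W_1+\dots+W_h$.

**Lemma 7.** *If $\bar H\le hN/b^2$, the final configuration satisfies*

$$\frac1{m'}\sum_{j\le m'}\mathbb E\|V_j-W\|^2\le22hN/b.$$

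*Proof.* Fix the marks and $j$, and use the reduced process. We have $\mathbb E\|V_j\|^2\le hN=\mathbb E\|W\|^2$, so it remains to bound $\mathbb E\langle V_j,W_i\rangle$ from below for each $i$.

This expectation is zero if the reduced process has no operation of level $i$. Otherwise, let that operation be Resample($I$). The summands $Z_J$ of $V_j$ are of three kinds.

*Vectors outside the block of $I$.* They are not changed by this operation or by later ones. They are therefore independent of $W_i$ and contribute zero.

*The vector $Z_I$.* It is not changed later. The expected divergence of $\nu$ from the standard Gaussian is $\iota_{I,0}$, so

$$\mathbb E\langle Z_I,W_i\rangle=N-\tfrac12\mathbb E\|Z_I-W_i\|^2\ge N-\iota_{I,0}.$$

*Vectors $Z_J$ in $Z_{I,s}$ with $s\ge1$.* Just after Resample($I$), the law of the configuration given $(F_{I,1},\tau_I,W_i)$ is $\mu$ conditioned on $(F_{I,1},\tau_I)$. A later operation Resample($I'$) uses fresh randomness to redraw from $\mu$ given $(F_{I',0},\tau_{I'})$. By (P1), these data determine $(F_{I,1},\tau_I)$, so the same conditional law holds at the end. Writing $a_J=\mathbb E_\mu[Z_J\mid F_{I,1},\tau_I]$, we obtain

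$$\mathbb E\langle Z_J,W_i\rangle=\mathbb E\langle a_J,W_i\rangle\ge-\sqrt{N\,\mathbb E\|a_J\|^2}.$$

Under $\mu$, the collection $Z_{I,s}$ is independent of $F_{I,s}$, and $F_{I,s}$ includes $F_{I,1}$. Hence the mutual information between $Z_{I,s}$ and $(F_{I,1},\tau_I)$ is at most $\iota_{I,s}$. Lemma 2(b) gives $\sum_J\mathbb E\|a_J\|^2\le2\iota_{I,s}$, where the sum is over the intervals represented in $Z_{I,s}$. There are at most $b^s$ of them, and each covers a $b^{-s}$ fraction of $I$. By Cauchy–Schwarz, their contribution averaged over $j\in I$ is at least $-\sqrt{2N\iota_{I,s}/b^s}$.

Now average over $j$ and the marks, and sum over $i$. Concavity of the square root and Lemma 5 give

$$\begin{aligned}
\frac1{m'}\sum_{j\le m'}\mathbb E\langle V_j,W\rangle
&\ge hN\Big(1-\frac5b\Big)-\sum_i\bar\iota_{i,0}-\sum_{s\ge1}\sum_i\sqrt{2N\bar\iota_{i,s}/b^s}\\
&\ge hN\Big(1-\frac5b\Big)-2b\bar H-2\sqrt{hN\bar H}\sum_{s\ge1}b^{(1-s)/2}\\
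&\ge hN\Big(1-\frac{11}b\Big).
\end{aligned}$$

Expanding $\|V_j-W\|^2$ completes the proof. □

**Theorem 2.** *Let $\alpha\ge1$ and $b=\lceil(500\alpha)^3\rceil$. If $\mathbb G$ is a chain of $m\ge b^4$ nodes, then*

$$\mathrm{CC}_\alpha(\mathbb G)\ge\frac{mN\log_bm}{8b^2}.$$

*Proof.* The expected cost is at least $m'\bar H$, and we have $m'\ge m/2$ and $h\ge\frac14\log_bm$. It therefore suffices to rule out $\bar H\le hN/b^2$.

Assume this inequality, and let $y$ be the sign partition of $W$. If coordinate $a$ has different signs in $V_j$ and $W$, then for any $\theta>0$ either $|W(a)|\le\theta\sqrt h$ or $|V_j(a)-W(a)|\ge\theta\sqrt h$. By Lemma 7, the probability of this, averaged over $a$ and $j\le m'$, is at most $\theta+22/(b\theta^2)$. For $\theta=3b^{-1/3}$ this is at most $6b^{-1/3}$. Adding the last $m-m'$ nodes and using $\Delta=2d$, the final profile satisfies

$$\mathbb E\,\mathrm{cost}(y)\le14b^{-1/3}mN.$$

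Let $T$ be the output on the final profile. By (2) and correctness, $m\Delta(T,y)\le2(\alpha+1)\,\mathrm{cost}(y)$. Hence

$$\mathbb E\,\Delta(T,y)\le56\alpha b^{-1/3}N<N/8.$$

On the other hand, by (P1), $T$ is also the output on the initial profile. It is therefore independent of $y$, which comes from a uniformly random sign vector. For an independent copy $y'$ of $y$, inequality (2) gives

$$4\,\mathbb E\,\Delta(T,y)\ge\mathbb E\,\Delta(y,y')=2\,\mathbb E\min\{K,N-K\}\ge N-\sqrt N\ge N/2,$$

where $K\sim\mathrm{Bin}(N,\frac12)$. This is a contradiction. □

## 5. THE ALGORITHM

### 5.1 Clusterings as Linked Lists

**Mapping.** Given an order $\prec$ on $[N]$, let $\phi(x)_a$ be the predecessor of object $a$ within its cluster of $x$, or $\bot$ if there is none. The string of pointers $\phi(x)$ uses no cluster labels.

**Lemma 8.** *For every order, $\mathrm{Ham}(\phi(x),\phi(y))\le3d(x,y)$. For a uniformly random order, $\mathrm{Ham}(\phi(x),\phi(y))$ stochastically dominates $\frac12\mathrm{Bin}(\lceil d(x,y)/4\rceil,\frac12)$.*

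*Proof.* Moving an object changes only its own pointer and those of its old and new successors. This proves the first claim.

As in Gusfield [12], call a pair of objects *conflicting* if it lies within a cluster in exactly one of $x$ and $y$. After deleting a maximal family of disjoint conflicting pairs, the two partitions coincide. Such a family thus has at least $d(x,y)/2$ pairs. By symmetry, we may choose $\lceil d(x,y)/4\rceil$ disjoint pairs that are together in $x$ and apart in $y$.

In each cluster of $x$, list the chosen objects according to $\prec$. A *change* consists of two consecutive entries $a\prec a'$ in different clusters of $y$. It forces some object $c$ of the same $x$-cluster, with $a\prec c\preceq a'$, to have different pointers in $x$ and $y$. Distinct changes give distinct objects $c$.

Condition on the two positions occupied by each pair, leaving one fair coin per pair to decide which object comes first. Reveal the coins in order of the earlier positions. Unless a pair is the first in its list, the entry just before its earlier position is already known, so at least one outcome of its coin creates a change there. Call one such outcome a success. For the first pair in a list, call an arbitrary outcome a success.

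The successes are independent fair coins. A nonempty list with $s$ successes has at least $\max\{1,s-1\}\ge s/2$ changes. □

### 5.2 Reducing the Lists to Short Sketches

Fix a parameter $\beta\ge1$ and an integer scale $R\ge1$. Put $\lambda=\min\{\beta,\sqrt R\}$ and $L=\lceil R/\lambda^2\rceil$, so that $R\le L\lambda^2\le2R$. We compress $\phi(x)$ by signed bucket sums [7], followed by periodic dithered quantization [4].

A random *sketch* consists of the following independent uniform choices: an order $\prec$, a map $\psi:[N]\to[L]$, signs $\xi(a,c)\in\{\pm1\}$, and offsets $u_l\in\mathbb R/\mathbb Z$. Define

$$z_l(x)=u_l+\frac1{4\lambda}\sum_{a:\ \psi(a)=l}\xi(a,\phi(x)_a)\pmod1.$$

Let $f(x)\in\{0,1\}^L$ record whether each $z_l(x)$ lies in $[0,\frac12)$. Write $|\cdot|_\circ$ for distance to the nearest integer. By Lemma 8, *every* sketch satisfies

$$\sum_l|z_l(x)-z_l(y)|_\circ\le\frac{3d(x,y)}{2\lambda}.\tag{4}$$

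**Lemma 9.** *Let $c_0=2^{-12}$. If $d(x,y)\ge R/2$, then $\mathbb E\,e^{-\mathrm{Ham}(f(x),f(y))}\le e^{-c_0L}$.*

*Proof.* Let $X=\mathrm{Ham}(f(x),f(y))$. Let $D$ be the number of objects with different pointers, and let $D_l$ be the number of these in bucket $l$.

Given $\prec$ and $\psi$, the buckets are independent, and $\zeta=z_l(x)-z_l(y)$ is a sum of $2D_l$ independent terms $\pm1/(4\lambda)$. Because $u_l$ is uniform, the $l$-th bits differ with probability

$$2\,\mathbb E|\zeta|_\circ\ge\frac{1-\mathbb E\cos2\pi\zeta}{\pi}=\frac{1-\cos^{2D_l}(\pi/(2\lambda))}{\pi}\ge\frac{1-e^{-D_l/\lambda^2}}\pi.$$

We repeatedly use $1-e^{-u}\ge u/2$ for $u\in[0,1]$. Averaging over $\psi$,

$$\mathbb E\,e^{-D_l/\lambda^2}=\Big(1-\frac{1-e^{-1/\lambda^2}}L\Big)^D\le e^{-D/(4R)}.$$

Since $(1-1/e)/\pi\ge1/5$, Lemma 2(c) gives

$$\mathbb E[e^{-X}\mid\ \prec\,]\le\Big(1-\frac{1-e^{-D/(4R)}}5\Big)^L\le\exp\Big(-\frac{L\min\{D,R\}}{40R}\Big).$$

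By Lemma 8, $\min\{D,R\}$ dominates $\frac12\mathrm{Bin}(\lceil R/8\rceil,\frac12)$. Therefore

$$\mathbb E\,e^{-X}\le\Big(\frac{1+e^{-L/(80R)}}2\Big)^{R/8}\le e^{-L/2560}.\qquad\square$$

Take a family of $g$ sketches, and let $\mathbf f(x)$ be the concatenation of their $M=gL$ bits. Put $\gamma=c_0/80$. A coordinate is *fragile* for $y$ if its value $z_l(y)$ is within $\gamma$ of $0$ or $\frac12$.

Let $\mathcal K(P,R)$ be the set of clusterings within distance $R$ of a clustering $P$. The family is *good for $P$* if all $x,y\in\mathcal K(P,R)$ satisfy the following.

**(G1)** If $d(x,y)\ge R/2$, then $\mathrm{Ham}(\mathbf f(x),\mathbf f(y))>c_0M/2$.

**(G2)** At most $c_0M/10$ coordinates are fragile for $y$.

**Lemma 10.** *There is an absolute constant $C_1$ with the following property. If $R<2N$ and $M\ge C_1R\log(eNk/R)$, then some list of $\lceil N\log k\rceil+1$ families contains a good family for every $P$.*

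*Proof.* Draw the sketches independently. By Lemma 9 and Markov's inequality, (G1) fails for a given pair with probability at most $e^{-c_0M/2}$. Coordinates are fragile independently with probability $c_0/20$. By Chernoff's bound, (G2) fails for a given $y$ with probability at most $e^{-c_0M/60}$.

Since $|\mathcal K(P,R)|\le(eNk/R)^R$, a random family is good for $P$ with probability at least $1/2$ when $C_1$ is large. There are at most $k^N$ choices of $P$, so a random list works with positive probability. □

### 5.3 Aggregating Sketches in the Network

Fix a radius $r$. Let $t=|B_r|$, and let $\mathbb H$ be a breadth-first tree of $B_r$ rooted at the sink. Only these $t$ nodes take part.

**Groups.** At scale $R$, let $g_0=\lceil C_1R\log(eNk/R)/L\rceil$.

- If $t\ge g_0$, list the nodes of $\mathbb H$ in depth-first preorder. Take the first $g=g_0$ runs of $\lfloor t/g_0\rfloor$ consecutive nodes as groups. They cover at least $t/2$ nodes.
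- Otherwise, let every node form $\lceil g_0/t\rceil$ singleton groups, so that $g_0\le g\le2g_0$.

The groups and the lists of Lemma 10 are fixed in advance.

> **Algorithm 1: Deterministic Ensemble Clustering**
>
> **Input:** the clusterings $x_v$, a radius $r$, and $\beta\ge1$.
>
> **Output:** a clustering $P$ at the sink.
>
> 1. Let $P$ be the sink's input, and let $R_0$ be the least power of two with $R_0\ge N$.
> 2. For $R=R_0,R_0/2,\dots,1$:
>    - (a) The sink broadcasts the index of a family that is good for $P$ at scale $R$.
>    - (b) Each node in the $j$-th group applies the $j$-th sketch to its input. The coordinatewise majorities of the groups, with ties broken arbitrarily, are sent to the sink. They form a word $w\in\{0,1\}^M$.
>    - (c) The sink replaces $P$ by an $x\in\mathcal K(P,R)$ minimizing $\mathrm{Ham}(\mathbf f(x),w)$.

Let $x^*$ be an optimal clustering for all $m$ inputs, and put $\delta=\frac1t\sum_{v\in B_r}d(x_v,x^*)$.

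**Lemma 11.** *With $C_2=60/(c_0\gamma)$, the output satisfies $d(P,x^*)\le3C_2\beta\delta$.*

*Proof.* Consider a scale $R\ge C_2\beta\delta$ that starts with $d(P,x^*)\le R$. The mean distance of a group to $x^*$, averaged over the groups, is at most $2\delta$.

Suppose $w$ and $\mathbf f(x^*)$ differ at a coordinate that is not fragile for $x^*$. Then $|z_l(x_v)-z_l(x^*)|_\circ\ge\gamma$ for at least half of the corresponding group. By (4) and $L\lambda\ge R/\beta$, the number of such coordinates is at most

$$\frac2\gamma\cdot\frac{3g\delta}\lambda\le\frac{c_0M}{10}.$$

With (G2), this gives $\mathrm{Ham}(w,\mathbf f(x^*))\le c_0M/5$. The new $P$ therefore satisfies $\mathrm{Ham}(\mathbf f(P),\mathbf f(x^*))\le2c_0M/5$, and (G1) implies $d(P,x^*)<R/2$.

If every scale is at least $C_2\beta\delta$, induction gives $P=x^*$ at the end. Otherwise, let $R$ be the first scale below $C_2\beta\delta$. It starts with $d(P,x^*)\le R$, and all remaining steps move $P$ by less than $2R$ in total. □

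**Total communication cost.** Consider one scale. Step (a) costs $O(t\log N)$ bits.

For Step (b), let $n_e$ be the number of nodes below a link $e$. They are consecutive in preorder, so at most two groups have members on both sides of $e$. For each of these groups, $e$ carries $L$ counters of $\lceil\log(n_e+1)\rceil$ bits. Since $\sum_en_e\le r(t-1)$, concavity bounds the cost of all counters by $O(tL\log(r+2))$.

For a group lying entirely below $e$, the link carries only the $L$ majority bits. In total these cost at most $rgL=O(rR\log(eNk/R)+tL)$.

Over all scales, $\sum L=O(N/\beta^2+\log N)$ and $\sum R\log(eNk/R)=O(N\log k)$. If $\beta\le\sqrt N/\log N$, the total is therefore

$$O\Big(rN\log k+\frac{tN}{\beta^2}\log(r+2)\Big).\tag{5}$$

**Theorem 3.** *Let $C=16C_2$ and $C\le\alpha\le\sqrt N/\log N$. For every connected network and every $r$ with $|B_r|\ge Cm/\alpha$, a deterministic protocol finds a clustering of cost at most $\alpha\,\mathrm{OPT}/4$ using*

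$$O\Big(rN\log k+\frac{m^2N}{\alpha^2|B_r|}\log(r+2)\Big)$$

*bits. In particular, $\mathrm{CC}_\alpha(\mathbb G)=O(\Phi(\alpha/C)\log m)$.*

*Proof.* Take $\beta=\alpha t/(Cm)$, so that $1\le\beta\le\alpha$. Since $2t\delta\le\mathrm{OPT}$, Lemma 11 gives

$$\mathrm{cost}(P)\le\mathrm{OPT}+2m\,d(P,x^*)\le(1+3C_2\beta m/t)\,\mathrm{OPT}\le\alpha\,\mathrm{OPT}/4.$$

The communication bound is (5). □

We close with the two extreme trees considered in [10] and a planar sensor field.

**Corollary 1.** *Let $C\le\alpha\le\min\{m/800,\sqrt N/\log N\}$.*

*(a) On a star centered at the sink, $\mathrm{CC}_\alpha=\Theta(N\log k+mN/\alpha^2)$.*

*(b) On a chain, for fixed $\alpha$, $\mathrm{CC}_\alpha=\Theta(mN\log(km))$. Up to a constant factor, no network costs more.*

*(c) On a square grid, for constant $k$ and up to a factor $O(\log m)$, $\mathrm{CC}_\alpha$ equals $mN/\alpha^2$ when $\alpha\le m^{1/4}$ and $N(m/\alpha)^{2/3}$ otherwise.*

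*Proof.* Part (a) follows from Theorems 1 and 3 with $r=1$.

On a chain, $|B_r|\le2r+1$, so Theorem 1 gives $\Omega(mN(\log k)/\alpha)$. Theorem 2 supplies the term $mN\log m$ once $m$ exceeds a constant depending on $\alpha$. Theorem 3 with $r=m-1$ gives the upper bound on every network.

On a grid, $|B_r|=\Theta(\min\{r^2,m\})$ for $r\ge1$. The minimum in (1) is attained, up to constants, at $r=\Theta(\min\{\sqrt m,(m/\alpha)^{2/3}\})$. □

**Remark 2.** The lower bounds in Corollary 1 need only $1\le\alpha\le m/800$. In particular, they apply to the ratio 6 of [10].

## 6. CONCLUSION

We have bounded the zero-error communication complexity of distributed ensemble clustering on every network. For a fixed ratio, the factor $Nm$ in the bound $O(kNm\log m)$ is necessary on all networks, and the factor $\log m$ is necessary on a chain. For sufficiently large fixed ratios and large $N$, the optimal worst-case bound is $\Theta(Nm\log(km))$.

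Three questions remain open. We do not have matching upper bounds for small ratios such as 6. We do not know exactly which topologies need the factor $\log(r+2)$ in Theorem 3. Finally, we do not know whether the same communication can be achieved in polynomial time.
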